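# Minimax Trade-offs Between Samples and Edit Distance for Two Classes of Ising Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Das, Netrapalli, Sanghavi and Vishwanath gave lower bounds for learning a Markov graph on $p$ nodes up to edit distance $s$, and suggested that tolerating errors saves few samples. We obtain matching upper bounds and strong converses for two classes of zero-field Ising models, and find large savings in both.

The first class has fixed maximum degree $d\ge4$ and weight magnitudes in $[\alpha,\beta]$, with $\alpha\le1\le\beta$ fixed. Let $\sigma_t=\lfloor t^2/4\rfloor/t$. If $s/p$ has a limit in $(\sigma_{t-1},\sigma_t)$ and $2\le t\le2d-6$, the minimax sample complexity is
$$\left(\alpha^{-2}e^{2\beta(2d-t)}+\beta^{-1}e^{4\beta(d-1)}\right)\log p$$
up to factors depending only on $d$.

The second class consists of ferromagnets with at most $k$ edges of common weight $\lambda\to0$, where $\lambda^2k\gg\log p$ and $\lambda k\ll p$. Allowing $19/\lambda^2$ wrong edges, a vanishing fraction of $k$, asymptotically halves the logarithm of the sample complexity. Beyond this point the logarithm decreases linearly in $s/k\in[0,1)$, with explicit constants.

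## 1 Introduction

A Markov network records the conditional independences of a random vector in an undirected graph. Graphical model selection asks for this graph, given independent samples. Information-theoretic limits for the problem are usually stated for exact recovery, although a graph with a few wrong edges is often good enough.

Das et al. [1] proposed finding the rate-distortion limits of the problem, with edit distance $s$ as the distortion. For Ising models on $p$ nodes with degree at most $d$, they gave a lower bound of $\Omega((d-8s/p)\log p)$ samples. It is a strong converse: with fewer samples, the error probability tends to one. They read this as evidence that a substantial saving in samples requires a large distortion. They also asked whether the gap between their bound and the known bounds for exact recovery comes from insisting on a strong converse.

A lower bound alone cannot settle either matter. In this paper we find how far the lower bound can be raised, as a function of $s$, for degree-bounded and edge-bounded Ising models in the parameter ranges of Section 1.2. In both classes a strong converse meets an upper bound, and a small fraction of wrong edges can save an exponential factor in samples.

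### 1.1 Related Work

Santhanam and Wainwright [2] studied exact recovery in both classes. For degree $d$ and maximum weight $\beta$, Lokhov et al. [6] place the exponential factor in the sample complexity between $e^{\beta d}$ and $e^{4\beta d}$. For $k$ edges of weight $\lambda$, the lower bounds stated in [2], [3] are exponential in $\lambda\sqrt k$. Spending all $k$ edges on the parallel-path construction of Shanmugam et al. [3] improves this to $\exp((1-o(1))\lambda^2k)$ for exact recovery in the regime we consider.

The closest work is by Scarlett and Cevher [4]. They proved weak converses for approximate recovery that are exponential in $\beta d$ and in $\lambda\sqrt k$, and inferred that approximate recovery is not much easier than exact recovery in the minimax sense. Gangrade, Nazer and Saligrama [5] raised the exponential factor in the degree-bounded case to about $e^{2\beta d}$. We know of no earlier matching bounds that capture the dependence of these exponents on $s$.

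Several of our tools are borrowed:

- Conditioning on all but two spins is used in [2].
- Conditional mutual information measures edge strength in [7], [8], and conditional likelihood selects neighborhoods in [9].
- Cliques and parallel paths hide edges in [2]–[4].
- Switchings [10], the Peierls argument [12], the mean-field bound on magnetization [13] and Assouad's cube [15] are classical.

### 1.2 Summary of Results

Table 1 lists our results in bold. Each earlier bound holds in its own range of parameters.

**Table 1: Comparison with existing results**

| Class | Distortion | Earlier lower bounds | Sample complexity |
|---|---|---|---|
| Degree $\le d$ | $s\sim\sigma p$, $\sigma_{t-1}<\sigma<\sigma_t$ | $\Omega((d-8\sigma)\log p)$ [1]; exponent up to about $2\beta d$ [4], [5] | $\boldsymbol{\Theta_d\Big(\big(\frac{e^{2\beta(2d-t)}}{\alpha^2}+\frac{e^{4\beta(d-1)}}{\beta}\big)\log p\Big)}$ |
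| $\le k$ edges | $s=o(\lambda^{-2})$ | exponent $\lambda^2k$, implicit in [3] | $\boldsymbol{e^{(4\kappa+o(1))\lambda^2k}}$ |
| $\le k$ edges | $s\ge19\lambda^{-2}$, $s/k\to\rho<1$ | exponent $\Theta(\lambda\sqrt k)$ [4] | $\boldsymbol{e^{(2\kappa(1-\rho)+\rho+o(1))\lambda^2k}}$ |

The first row assumes fixed $d\ge4$, fixed $\alpha\le1\le\beta$, and $2\le t\le2d-6$. It describes a staircase with steps at $s/p=\frac12,\frac23,1,\frac65,\frac32,\dots$. Below half an error per node, approximate recovery costs as much as exact recovery, up to a factor depending on $d$. When $\alpha\le e^{-2\beta d}$, each later step saves a factor $\Theta_d(e^{2\beta})$. The exponent $2\beta(2d-t)$ is within $4\beta$ of $4\beta(d-2s/p)$, so a linear term like the one in [1] appears in the exponent.

The other rows assume $\lambda\to0$, $\lambda^2k\gg\log p$ and $\lambda k\ll p$. The constant is $\kappa=2\max_{x>0}\tanh^2(x)/x\approx1.1652$. For example, take $k=p$ and $\lambda=1/\log p$. If exact recovery needs $n$ samples, then $n^{1/2+o(1)}$ samples are necessary and sufficient for recovery with fewer than $19\log^2p$ errors.

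Section 2 sets up the problem and Section 3 gives general tools. Sections 4 and 5 treat the two classes, and Section 6 discusses the results. All proofs are in the appendix.

## 2 Preliminaries

Logarithms are natural and limits are taken as $p\to\infty$. We write $\mathrm{KL}$ for relative entropy, and $H^2(P,Q)=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$. Recall that $H^2\le\mathrm{KL}$.

**Ising Model:** Let $V=\{1,\dots,p\}$. Weights $\theta=(\theta_{uv})$ on unordered pairs of nodes define
$$P_\theta(x)\propto\exp\Big(\sum_{u<v}\theta_{uv}x_ux_v\Big),\qquad x\in\{-1,1\}^p.$$
The edges of the graph $G_\theta$ are the pairs with nonzero weight. We identify a graph with its edge set.

**Degree-Bounded Class:** $\mathcal K_{p,d}(\alpha,\beta)$ contains the models of maximum degree at most $d$ with $\alpha\le|\theta_{uv}|\le\beta$ on every edge.

**Edge-Bounded Class:** $\mathcal L_{p,k}(\lambda)$ contains the models with at most $k$ edges, each of weight $\lambda>0$. Here we write $P_G$ for $P_\theta$.

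For a pair $uv$, let $P_{uv}$ be the conditional law of $(X_u,X_v)$ given all other spins, and let $P_u,P_v$ be its marginals. Define
$$I_{uv}=\mathbb E\,\mathrm{KL}(P_{uv}\|P_uP_v),\qquad J_{uv}=\mathbb E\,H^2(P_{uv},P_uP_v)\le I_{uv}.$$

We use three standard facts.

- **Griffiths' inequalities** [12]. With nonnegative weights and external fields, the means $\mathbb EX_v$ are nonnegative and nondecreasing in every weight and field. Also $\mathbb EX_uX_v\ge\mathbb EX_u\,\mathbb EX_v$.
- **Edwards–Sokal representation** [14]. A zero-field ferromagnet can be sampled by drawing a random partition of $V$ and giving its parts independent uniform signs.
- **Random regular graphs.** Fix $3\le r\le d$. Call an $r$-regular graph *good* if at least $|S|/12$ edges leave each set $S$ containing at most half its nodes, and each set $S$ with $|S|\le24d$ spans at most $|S|$ edges. A uniform $r$-regular graph is good with probability tending to one. The first property follows from Friedman's bound $2\sqrt{r-1}+o(1)$ on the second eigenvalue [11], and the second is in [10].

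### 2.1 Learning Algorithm and Error Criterion

A learning algorithm $\phi$ knows the class and maps $n$ independent samples to an arbitrary graph on $V$. The edit distance is $\Delta(G,G')=|G\triangle G'|$. As in [1], an error occurs when this distance is at least $s$, so $s=1$ is exact recovery. The minimax error probability of a class is
$$P_e^{(n)}=\inf_\phi\sup_\theta P_\theta^n\big(\Delta(G_\theta,\phi(X^n))\ge s\big).$$
The sample complexity is the least $n$ with $P_e^{(n)}\le1/2$. We place no limit on computation.

## 3 Bounds for Arbitrary Ensembles

Like the converse in [1], our first result applies Chebyshev's inequality to a log-likelihood ratio. The reference model, however, is chosen separately for each edge. This allows it to be a local modification of the true model.

**Theorem 1.** *Fix $d$ and positive constants $B,C,D,\epsilon$. For each $p$, let $\theta,\theta'$ be jointly distributed random models of degree at most $d$, taking finitely many values. Let $F=F(\theta)$ be a set of exactly $M$ edges of $G_\theta$, and let $\xi$ be uniform on $F$ given $\theta$. Suppose there is an event $\mathcal R$ with $\Pr(\mathcal R)\to1$ such that:*

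1. *On $\mathcal R$, $\mathrm{KL}(P_\theta\|P_{\theta'})\le D$ and $|\log(P_\theta/P_{\theta'})|\le B$.*
2. *For some probability distribution $\nu$, $\Pr(\mathcal R,\ \theta'=\vartheta,\ \xi=f)\le Cp^{-2}\nu(\vartheta)$ for all models $\vartheta$ and pairs $f$.*

*If $s\le(1-\epsilon)M$ and $n\le(1-\epsilon)D^{-1}\log p$, then every algorithm given $n$ samples from $P_\theta$ errs with probability tending to one.*

The next result shows that an informative edge can be learned even when the edges around it cannot.

**Theorem 2.** *Fix $d$, $\beta$ and $I_0>0$, and let $n=\lceil(4d+11)I_0^{-1}\log p\rceil$. There is an algorithm whose output, with probability tending to one, contains no false edge, all but $o(p)$ of the edges with $I_{uv}\ge I_0$, and every edge with $J_{uv}\ge I_0$. This holds uniformly over models of degree at most $d$ with weights in $[-\beta,\beta]$.*

For the edge-bounded class we use a form of Assouad's argument.

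**Lemma 1.** *Let a random graph $G$, with common edge weight $\lambda$, be determined by independent fair bits. Suppose that changing a bit complements $G$ on a block of at most four pairs, and that the blocks are disjoint and contain $W$ pairs in total. Let $\mathcal A$ be a nonempty set of configurations such that, for each $x\in\mathcal A$, the sum $\sum_{uv\in G}x_ux_v$ does not depend on the bits. If $s\le W/2$, every algorithm succeeds with probability at most*
$$\exp\Big(-\frac{(W/2-s)^2}{2W}\Big)+n\,\mathbb E\,P_G(\mathcal A^c).$$

## 4 Bounds for Degree-Bounded Ising Models

Define
$$\sigma_t=\frac{\lfloor t^2/4\rfloor}{t},\qquad\Lambda_t=\frac{e^{2\beta(2d-t)}}{\alpha^2}+\frac{e^{4\beta(d-1)}}{\beta}.$$
The lower bound uses two ferromagnetic ensembles. Nodes not mentioned are isolated.

**Weak Ensemble:** Let $2\le t\le2d-6$, $a_1=\lfloor t/2\rfloor$, $a_2=\lceil t/2\rceil$ and $h=2\lfloor p/(2t)\rfloor$. Take disjoint sets $V_1,V_2$ of sizes $a_2h$ and $a_1h$. On $V_i$ fix a good $(d-a_i)$-regular graph with weight $\beta$. Add a uniformly random simple bipartite graph $F$ with weight $\alpha$, in which every node of $V_i$ has degree $a_i$. It has $M\sim\sigma_tp$ edges.

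**Strong Ensemble:** Let $F$ be a uniform $d$-regular graph on $2\lfloor p/2\rfloor$ nodes, with weight $\beta$. It has $M\sim dp/2$ edges.

**Theorem 3.** *For each $d\ge4$ there are constants $c_d,C_d>0$ with the following property. Fix $0<\alpha\le1\le\beta$, an integer $t$ and a real $\sigma$, and consider $\mathcal K_{p,d}(\alpha,\beta)$.*

*(a) Suppose $2\le t\le2d-6$, $\sigma<\sigma_t$ and $s\le\sigma p$. If $n\le c_d\Lambda_t\log p$, then $P_e^{(n)}\to1$.*

*(b) Suppose either that $t=2$ and $s\ge1$, or that $3\le t\le2d$, $\sigma>\sigma_{t-1}$ and $s\ge\sigma p$. If $n\ge C_d\Lambda_t\log p$, then $P_e^{(n)}\to0$.*

**Proof strategy for Theorem 3:** A *switch* replaces edges $uv,u'v'$ of $F$ by $uv',u'v$. It is *admissible* if the four nodes are distinct and the new edges were absent. In the weak ensemble we take $u,u'\in V_1$. A switch changes the energy only when two separate pairs of spins disagree. Lemma 2 uses this to supply the constant $D$ in Theorem 1.

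For the upper bound, Lemma 3 shows that an edge with very small $I_{uv}$ must be weak and surrounded by strong edges. Lemma 4 bounds the number of such edges, and Theorem 2 recovers nearly all the others.

**Lemma 2.** *Let $\theta'$ arise from $\theta$ by an admissible switch. In the strong ensemble, assume that both graphs are good. Then $|\log(P_\theta/P_{\theta'})|\le8\beta$, and*
$$\mathrm{KL}(P_\theta\|P_{\theta'})=\begin{cases}O_d\big(\alpha^2e^{-2\beta(2d-t)}\big)&\text{in the weak ensemble,}\\ O_d\big(\beta e^{-4\beta(d-1)}\big)&\text{in the strong ensemble.}\end{cases}$$

**Lemma 3.** *Let $uv$ be an edge of a model in $\mathcal K_{p,d}(\alpha,\beta)$, and let $\omega_{uv}$ be the total absolute weight of the other edges at $u$ and $v$. For an absolute constant $c>0$,*
$$J_{uv}\ge c\min(\theta_{uv}^2,1)\,e^{-2\omega_{uv}}.$$
*If $|\theta_{uv}|\ge\beta/2$, then also $I_{uv}\ge c\beta e^{-4\beta(d-1)}$.*

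**Lemma 4.** *For $3\le t\le2d$, a model in $\mathcal K_{p,d}(\alpha,\beta)$ has at most $\sigma_{t-1}p$ edges with $I_{uv}<ce^{-2t}/\Lambda_t$.*

## 5 Bounds for Edge-Bounded Ising Models

Let $x_*\approx1.0887$ be the positive root of $\sinh2x=4x$. It maximizes $\tanh^2(x)/x$. Put
$$\mu_*=\tanh x_*,\qquad b=x_*/\mu_*>1,\qquad\kappa=2\mu_*/b\approx1.1652,\qquad N=\lambda^2k.$$

**Theorem 4.** *Consider $\mathcal L_{p,k}(\lambda)$ with $\lambda\to0$, $N/\log p\to\infty$ and $\lambda k/p\to0$. Define $\Gamma$ in the following two cases.*

*(a) If $1\le s=o(\lambda^{-2})$, let $\Gamma=4\kappa$.*

*(b) If $s\ge19\lambda^{-2}$ and $s/k\to\rho\in[0,1)$, let $\Gamma=2\kappa(1-\rho)+\rho$.*

*In either case, for every fixed $\delta>0$, we have $P_e^{(n)}\to1$ if $n\le e^{(\Gamma-\delta)N}$, and $P_e^{(n)}\to0$ if $n\ge e^{(\Gamma+\delta)N}$.*

**Proof strategy for Theorem 4:** Let $w_u=\mathbb E|\lambda\sum_{v\sim u}X_v|$ be the mean absolute field at $u$. By Lemma 6, about $e^{2w_u+2w_v}$ samples decide the pair $uv$. Lemma 5 gives $w_u\le(\kappa+o(1))N$. It also confines the pairs with $w_u+w_v$ substantially above $\kappa N$ to a set of $6.1/\lambda$ nodes, and giving up these pairs halves the exponent.

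For larger $s$, we also give up the individual edges at nodes that almost never flip, and learn only how many such neighbors each low-degree node has. Lemma 7 provides matching ensembles for Lemma 1.

**Lemma 5.** *Let $G$ have at most $k$ edges and let $U$ be a set of $m$ nodes. For $v\notin U$, let $m_v$ be the number of neighbors of $v$ in $U$. Then every node $u$ satisfies*
$$w_u\le\lambda m+2\sqrt N+\lambda^2\sum_{v\notin U,\ v\sim u}m_v+\kappa\lambda^2\Big(k-\sum_{v\notin U}m_v\Big).\tag{1}$$

With $y$ ranging over the values of the remaining spins, define
$$q_u(G)=\sum_y\min_{x_u}P_G(x_u,y),\qquad q_{uv}(G)=\sum_y\min_{x_u,x_v}P_G(x_u,x_v,y).$$

**Lemma 6.** *Let $\lambda\le1$ and $H=H(P_G,P_{G'})$. Quantities without an argument refer to $G$.*

1. *$q_u\ge\frac12e^{-2w_u}$, $\ q_{uv}\ge\frac14e^{-4-2w_u-2w_v}$, and $q_{uv}\ge\frac12e^{-2\lambda\deg v}q_u$.*
2. *If $uv\in G\triangle G'$, then $H^2\ge\lambda^2q_{uv}/9$.*
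3. *If $v$ has different degrees in $G$ and $G'$, then $H^2\ge\lambda^2e^{-2\lambda\deg v}/36$.*
4. *$|\sqrt{q_u(G)}-\sqrt{q_u(G')}|\le H$.*

To build the ensembles, fix $0<\epsilon<(1-\rho)/5$, taking $\rho=0$ in case (a). Group $m=2\lfloor\epsilon/\lambda\rfloor$ *hubs* into twin pairs. Take $L=\lfloor2(1-\rho-5\epsilon)N/b^2\rfloor$ disjoint cliques of size $r=\lfloor b/\lambda\rfloor$, and join every clique node to every hub. Complete the graph in one of two ways, with all choices independent and uniform.

**Hub Ensemble (case a):** Between every two twin pairs, add one of the two perfect matchings. Let $\mathcal A$ be the set of configurations in which at least $m-1$ hubs agree.

**Leaf Ensemble (case b):** Add $\ell=\lfloor2(\rho+\epsilon)k/m\rfloor$ nodes, called *leaves*, and join each to one member of every twin pair. Let $\mathcal A$ be the set of configurations in which all hubs agree.

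**Lemma 7.** *Under the assumptions of Theorem 4, both ensembles lie in $\mathcal L_{p,k}(\lambda)$ for large $p$. They satisfy $\mathbb E\,P_G(\mathcal A^c)\le e^{-(\Gamma_\epsilon-o(1))N}$, where $\Gamma_\epsilon\to\Gamma$ as $\epsilon\to0$.*

## 6 Conclusion & Discussion

**Remarks about Theorems 3 & 4:** In both classes, a strong converse costs nothing at the precision of our bounds. The suggestion in [1] and [4] that edit distance saves little is correct for $s/p$ bounded below $1/2$ in the first class, and for $s=o(\lambda^{-2})$ in the second. It fails just beyond these ranges, provided in the first class that $\beta$ is large and $\alpha$ is small. This conflicts with no theorem of those papers, which prove only lower bounds.

**A discrepancy with [2]:** Theorem 3(a) of arXiv:0905.2639 gives a sufficient sample size for known weights with exponential factor $e^{2\beta d}$. This is incompatible with our strong ensemble, and a small example shows that it cannot hold as stated. Remove two different perfect matchings from $K_6$ to get two graphs, and give all edges weight $\beta$. Their energies agree whenever at least five spins agree, and every other configuration cuts at least six edges. The two laws are thus within total variation $O(e^{-12\beta})$, whereas that statement would separate them with $O(e^{7\beta})$ samples. Theorem 3(b) of [2], with factor $e^{4\beta d}$, is consistent with our results.

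Theorem 3 leaves open the dependence of the constants on $d$, the step points themselves, and the tightness of part (b) for $s/p>(d-3)/2$. Theorem 4 leaves open fixed $\lambda$, and the shape of the transition when $s\lambda^2$ has a limit in $(0,19)$. We have not treated Gaussian models.

## A Proofs

**Proof (Theorem 1).** An output with more than $pd$ edges is always an error, since $s\le pd/2$. We may therefore assume that the output $\hat G$ has at most $pd$ edges.

Condition on $\theta,\theta',\xi$ and on $\mathcal R$. Under $P_\theta^n$, the log-likelihood ratio $\log(P_\theta^n/P_{\theta'}^n)$ has mean at most $(1-\epsilon)\log p$ and variance at most $nB^2=O(\log p)$. By Chebyshev's inequality, it exceeds $(1-\epsilon/2)\log p$ with probability $O(1/\log p)$. Hence
$$P_\theta^n(\xi\in\hat G)\le O(1/\log p)+p^{1-\epsilon/2}P_{\theta'}^n(\xi\in\hat G).$$
Averaging and using the second hypothesis gives
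$$\Pr(\xi\in\hat G)\le o(1)+Cp^{-1-\epsilon/2}\sum_\vartheta\nu(\vartheta)\sum_fP_\vartheta^n(f\in\hat G)\le o(1)+Cd\,p^{-\epsilon/2}.$$
The left side equals $\mathbb E|F\cap\hat G|/M$. Success requires $|F\cap\hat G|>\epsilon M$, so Markov's inequality completes the proof. □

**Proof (Theorem 2).** For a pair $uv$, let $y$ denote the other spins. Consider the kernels
$$Q(x_u,x_v\mid y)\propto\exp\big(\gamma x_ux_v+x_u\langle a,y\rangle+x_v\langle a',y\rangle\big),$$
where $a,a'$ each have at most $d$ nonzero entries and all coefficients lie in $[-\beta,\beta]$. The true kernel $P_{uv}$ is among them. Let $T_{uv}$ be the maximum conditional log-likelihood of the samples over this family, minus the maximum over the subfamily $\gamma=0$. Output $uv$ if $T_{uv}>(2d+3)\log p$.

Rounding coefficients toward zero to multiples of $1/n$ changes each log-likelihood by $O(d)$. After rounding there are at most $p^{2d+o(1)}$ kernels. When $\gamma=0$ we have $Q=Q_uQ_v$, with at most $p^{d+o(1)}$ rounded choices for each factor. Below, sums run over the samples.

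Suppose $uv$ is not an edge. Then $T_{uv}\le\max_Q\sum\log(Q/P_{uv})$. Each likelihood ratio has mean one, so Markov's inequality and a union bound show that $uv$ is output with probability at most $p^{-3+o(1)}$. Thus no false edge is output, with probability tending to one.

Suppose $uv$ is an edge, and put $\imath=\log\frac{P_{uv}}{P_uP_v}$. Then
$$T_{uv}\ge\sum\imath-\max_{Q_u}\sum\log\frac{Q_u}{P_u}-\max_{Q_v}\sum\log\frac{Q_v}{P_v}.$$
By the same argument, both maxima are at most $(d+2)\log p$, except with probability at most $p^{-2+o(1)}$. Outside that event, $uv$ is output whenever $\sum\imath>K:=(4d+7)\log p$.

The variable $\imath$ has mean $I_{uv}$ and is bounded in terms of $d$ and $\beta$. If $I_{uv}\ge I_0$, Chebyshev's inequality gives $\Pr(\sum\imath\le K)=O(1/\log p)$. By Markov's inequality, at most $p/\sqrt{\log p}$ such edges are missed, with probability tending to one.

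Finally, $\mathbb Ee^{-\imath/2}=1-J_{uv}/2$. If $J_{uv}\ge I_0$, this gives $\Pr(\sum\imath\le K)\le e^{(K-nJ_{uv})/2}\le p^{-2}$. A union bound over the at most $pd/2$ edges finishes the proof. □

**Proof (Lemma 1).** The law $Q=P_G(\cdot\mid\mathcal A)$ does not depend on the bits. Replacing $P_G^n$ by $Q^n$ changes the average success probability by at most $n\,\mathbb EP_G(\mathcal A^c)$, and makes the output independent of $G$.

Fix the output. The numbers of errors in the blocks are independent. In a block of size $W_i$, this number lies in $[0,W_i]$ and has mean $W_i/2$. Since $\sum W_i^2\le4W$, Hoeffding's inequality gives the first term. □

**Proof (Lemma 2).** Let $Y=(x_u-x_{u'})(x_v-x_{v'})\in\{0,\pm4\}$, and let $\gamma$ be the weight of the switched edges. Then $P_{\theta'}=P_\theta e^{-\gamma Y}/\mathbb E_\theta e^{-\gamma Y}$. This gives the bound $8\beta$ and the identity
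$$\mathrm{KL}(P_\theta\|P_{\theta'})=\gamma\,\mathbb E_\theta Y+\log\mathbb E_\theta e^{-\gamma Y}.\tag{2}$$
Put $R=2d-t$ in the weak ensemble and $R=2d-2$ in the strong one. We claim that, under either model,
$$\Pr(Y\ne0)=O_d(e^{-2\beta R}).\tag{3}$$

In a good $r$-regular graph, consider a set of $j\ge1$ nodes containing at most half the graph. The number of edges leaving it is at least $r$ if $j=1$, at least $2r-2$ if $j=2$, at least $3(r-2)$ if $3\le j\le24d$, and at least $2d$ otherwise. It is therefore always at least $r$. It is at least $2d-2$ when $r=d\ge4$ and $j\ge2$.

In each good graph of the construction, call the less frequent sign the minority, breaking ties arbitrarily. If $Y\ne0$, then one of $u,u'$ and one of $v,v'$ carry a minority sign. Let $S$ be the union of the connected minority clusters of these two nodes, taken within the good graphs. Let $\partial S$ be the set of edges of the good graphs that leave $S$. The endpoints of every edge in $\partial S$ disagree, and the previous paragraph together with goodness gives $|\partial S|\ge\max(R,|S|/12)$.

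Fix a set $S$. On configurations where all edges of $\partial S$ disagree, flipping $S$ is injective and multiplies the probability by at least $e^{2\beta|\partial S|-2d|S|}$, since $\alpha\le1$. Those configurations thus have total probability at most $e^{-2\beta|\partial S|+2d|S|}$.

At most $d^{2i}$ connected sets of size $i$ contain a given node, as one sees by walking around a spanning tree. So there are at most $4jd^{2j}$ possible sets $S$ of size $j$, and
$$\Pr(Y\ne0)\le e^{-2\beta R}\sum_{j\ge2}4j\,d^{2j}e^{2dj}e^{-2\beta(j/12-R)_+}.$$
The sum is $O_d(1)$ for $\beta\ge\beta_0(d)$. For smaller $\beta$, (3) is trivial. This proves the claim.

In the weak ensemble, (2) is at most $\mathbb E_\theta[e^{-\alpha Y}-1+\alpha Y]=O(\alpha^2)P_\theta(Y\ne0)$, and (3) applies.

In the strong ensemble, $\mathbb E_\theta e^{-\beta Y}=P_\theta(Y=0)/P_{\theta'}(Y=0)$. So (2) is at most
$$4\beta P_\theta(Y\ne0)-\log\big(1-P_{\theta'}(Y\ne0)\big).$$
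If $P_{\theta'}(Y\ne0)\le1/2$, the result follows from (3). Otherwise $\mathrm{KL}\le8\beta\le16\beta P_{\theta'}(Y\ne0)$, and it follows again. □

**Proof (Lemma 3).** Condition on the other spins. Then $P_{uv}\propto\exp(\gamma x_ux_v+gx_u+g'x_v)$, where $|\gamma|=|\theta_{uv}|$, $|g|+|g'|\le\omega_{uv}$ and $|g|,|g'|\le(d-1)\beta$. We prove both bounds for every such conditional law.

Relabel the signs so that $(+,+)$ is a most likely cell. Relative to it, the other cells have weights
$$A=e^{-2\gamma-2g},\qquad B=e^{-2\gamma-2g'},\qquad C=e^{-2g-2g'},$$
each at most 1. Let $Z=1+A+B+C\le4$. The cell $(-,-)$ has probability $C/Z$. Since $AB=Ce^{-4\gamma}$, at this cell
$$z:=\frac{P_uP_v}{P_{uv}}=\frac{e^{-4\gamma}+A+B+C}{Z}=1+\frac{e^{-4\gamma}-1}{Z}.$$
Thus $|z-1|\ge\min(|\gamma|,1)/5$, and for an absolute constant $c'>0$,
$$H^2\ge\tfrac C4(\sqrt z-1)^2\ge c'C\min(\gamma^2,1).\tag{4}$$
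As $C\ge e^{-2\omega_{uv}}$, the first bound follows.

Now let $|\gamma|\ge\beta/2$ and $C_0=e^{-4\beta(d-1)}$, so that $C\ge C_0$. If $\beta\le5$ or $C\ge\beta C_0$, then (4) gives the second bound. Assume neither holds. Writing $\mathrm{KL}(P\|Q)=\sum P\,(Q/P-1-\log(Q/P))$ as a sum of nonnegative terms gives
$$\mathrm{KL}\ge\tfrac{C_0}4(z-1-\log z).$$
If $\gamma<0$, then $z\ge1+\beta/2$. If $\gamma>0$, then $e^{-2g}=Ce^{2g'}\le\beta e^{-2\beta(d-1)}\le1$, and likewise for $g'$. In that case $e^{-4\gamma},A,B,C\le e^{-\beta}$, so $z\le4e^{-\beta}$. In both cases $z-1-\log z=\Omega(\beta)$. □

**Proof (Lemma 4).** Call the edges in question *hard*. We apply Lemma 3 three times.

First, a hard edge has absolute weight below $\beta/2$, since otherwise $I_{uv}\ge c/\Lambda_t$.

Second, if a hard edge $uv$ meets another hard edge, then $\omega_{uv}\le(2d-2)\beta-\beta/2$. If $|\theta_{uv}|\ge1$, this would give $I_{uv}\ge ce^{\beta-4\beta(d-1)}\ge c/\Lambda_t$. So hard edges that meet both have absolute weight below 1.

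Third, if a hard edge $uv$ meets at least $t-2$ other hard edges, then $\omega_{uv}\le(2d-t)\beta+t-2$. This gives $I_{uv}\ge ce^{-2t}/\Lambda_t$, a contradiction.

In the graph of hard edges, every edge therefore has $\deg u+\deg v\le t-1$. Since $\sigma_j$ increases with $j$, it follows that $\frac1{\deg u}+\frac1{\deg v}\ge1/\sigma_{t-1}$. The sum of the left side over all hard edges is the number of non-isolated nodes, which is at most $p$. □

**Proof (Theorem 3).** (a) In either ensemble, let $\nu$ be the uniform law of the model. Choose edges $\xi=uv$ and $u'v'$ of $F$ independently and uniformly, orienting them at random in the strong ensemble. Let $\theta'$ be the switched model if the switch is admissible, and $\theta$ otherwise. Given $\xi$, only $O(d^2)$ choices are inadmissible, so the switch is admissible with probability tending to one.

Given $\theta'$ and $\xi$, there are at most $2d^2$ ways to undo an admissible switch. Hence
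$$\Pr(\text{admissible},\ \theta'=\vartheta,\ \xi=f)\le2d^2M^{-2}\nu(\vartheta).\tag{5}$$
Let $\mathcal R$ be the event that the switch is admissible and, in the strong ensemble, that both graphs are good. There the original graph is good with probability tending to one. Summing (5) over all pairs $f$ and all $\vartheta$ that are not good gives $o(1)$, so $\Pr(\mathcal R)\to1$.

In both ensembles $s\le(1-\epsilon)M$ for some fixed $\epsilon\in(0,1/2]$ and all large $p$. By Theorem 1, $P_e^{(n)}\to1$ whenever $n\le(\log p)/(2D)$, with either value of $D$ from Lemma 2. The larger of the two thresholds is $\Omega_d(\Lambda_t\log p)$.

(b) For $t=2$, Lemma 3 gives $J_{uv}\ge c/\Lambda_2$ on every edge, and Theorem 2 yields exact recovery. For $t\ge3$, apply Theorem 2 with $I_0=ce^{-2t}/\Lambda_t$. By Lemma 4, there are at most $(\sigma_{t-1}+o(1))p<s$ errors with probability tending to one. In both cases $O_d(\Lambda_t\log p)$ samples are used, and any others can be discarded. □

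**Proof (Lemma 5).** Let $\eta=k^{-1/2}$, and let $\mu_v>0$ be the mean of $X_v$ when an external field $\eta$ is added at every node. Put $S=\sum_{v\sim u}X_v$. By Jensen's inequality and symmetry, $\eta\,\mathbb E|S|\le\log2+\log\mathbb Ee^{\eta S}$. By Griffiths' inequalities, the derivative of $z\mapsto\log\mathbb Ee^{zS}$ on $[0,\eta]$ is at most $\sum_{v\sim u}\mu_v$. Therefore
$$w_u\le\sqrt N\log2+\lambda\sum_{v\sim u}\mu_v.\tag{6}$$

Next we derive the mean-field bound
$$\operatorname{artanh}\mu_v\le\eta+\lambda\sum_{v'\sim v}\mu_{v'}.\tag{7}$$
Delete the edges at $v$, so that $X_v$ has mean $\tanh\eta$, and restore them one at a time. Let $\tau=\tanh\lambda$, and write $\langle\cdot\rangle$ for the current expectation. Restoring $vv'$ changes the mean of $X_v$ to
$$\frac{\langle X_v\rangle+\tau\langle X_{v'}\rangle}{1+\tau\langle X_vX_{v'}\rangle}\le\frac{\langle X_v\rangle+\tau\langle X_{v'}\rangle}{1+\tau\langle X_v\rangle\langle X_{v'}\rangle}.$$
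So its inverse hyperbolic tangent grows by at most $\operatorname{artanh}(\tau\langle X_{v'}\rangle)\le\lambda\mu_{v'}$, by convexity and monotonicity. This proves (7).

Put $f_v=\mu_v/\operatorname{artanh}\mu_v\le1$. For $v\notin U$, multiplying (7) by $f_v$ gives
$$\mu_v\le\eta+\lambda m_v+\lambda f_v\sum_{v'\sim v,\ v'\notin U}\mu_{v'}.\tag{8}$$
Using $f\mu\le\frac12(x_*f^2+\mu^2/x_*)$, we have
$$f_v\mu_{v'}+f_{v'}\mu_v\le\sup_{x>0}g(x),\qquad g(x)=\Big(\frac1{x_*}+\frac{x_*}{x^2}\Big)\tanh^2x.$$
The derivative $(\log g)'=\frac4{\sinh2x}-\frac{2x_*^2}{x(x^2+x_*^2)}$ has the sign of $1-x_*^2\,\frac{\sinh2x-2x}{2x^3}$. This expression is decreasing, by its power series, and vanishes at $x_*$. Thus $\sup g=g(x_*)=\kappa$.

Sum (8) over the at most $k$ neighbors of $u$ outside $U$. Each edge with both endpoints outside $U$ contributes at most $\kappa\lambda$, and there are at most $k-\sum_{v\notin U}m_v$ such edges. The neighbors in $U$ contribute at most $m$ to the sum in (6). Substituting in (6) gives (1). □

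**Proof (Lemma 6).** *Part 1.* Let $h_u=\lambda\sum_{v\sim u}x_v$. Flipping $u$ multiplies $P_G(x)$ by at least $e^{-2|h_u|}$. Flipping any subset of $\{u,v\}$ multiplies it by at least $e^{-4\lambda-2|h_u|-2|h_v|}$. Summing over $x$ and applying Jensen's inequality gives the first two bounds. The third follows because flipping $v$ changes a probability by a factor of at most $e^{2\lambda\deg v}$.

*Part 2.* Let $\Phi=\log(P_{G'}/P_G)$. A configuration with $|\Phi(x)|\ge\lambda$ contributes at least $(1-e^{-\lambda/2})^2P_G(x)\ge\lambda^2P_G(x)/9$ to $H^2$. For each $y$ we have $\sum_{x_u,x_v}x_ux_v\Phi(x_u,x_v,y)=\pm4\lambda$, so one of the four configurations has $|\Phi|\ge\lambda$. Now sum over $y$.

*Part 3.* For $j\ne v$, let $c_j=\mathbf 1\{vj\in G'\}-\mathbf 1\{vj\in G\}$. Since $\sum c_j\ne0$, every partition of the nodes has a part on which the $c_j$ have nonzero sum. By the Edwards–Sokal representation, $\sum c_jX_j\ne0$ with probability at least $1/2$.

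For any value $y$ of the other spins with this property, $|\Phi(+,y)-\Phi(-,y)|=2\lambda|\sum c_jy_j|\ge2\lambda$. So one of the two configurations has $|\Phi|\ge\lambda$. Its conditional probability given $y$ is at least $\frac12e^{-2\lambda\deg v}$. Summing the contributions as in Part 2 gives the bound.

*Part 4.* Use $|\min(a,b)-\min(a',b')|^2\le(a-a')^2+(b-b')^2$ and the triangle inequality in $\ell_2$. □

**Proof (Lemma 7).** The cliques use at most $(1-\rho-5\epsilon)k$ edges, and joining them to the hubs uses $Lrm\le4\epsilon k$. The random part uses at most $m^2=o(k)$ edges in case (a), and at most $(\rho+\epsilon)k$ in case (b). There are $O_\epsilon(\lambda k)=o(p)$ non-isolated nodes. Both ensembles therefore lie in the class.

Let $S$ be the total spin of an isolated clique, and let $\psi(z)=\log\mathbb E\cosh(\lambda zS)$. Since $\lambda r\to b>1$ and $\mu_*=\tanh(b\mu_*)$, the Curie–Weiss law of large numbers [12, Chapter 2] gives $|S|/r\to\mu_*$ in probability. By Jensen's inequality,
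$$\psi(m)\ge\lambda m\,\mathbb E|S|-\log2=(x_*-o(1))m.$$
Using $4x_*/b^2=2\kappa$ and $\log m=o(N)$, we obtain
$$\zeta:=m\,e^{-2L\psi(m)/m}\le\exp\big(-(2\kappa(1-\rho-5\epsilon)-o(1))N\big).$$

Sum out all spins other than the hubs. Compare a hub configuration with $j\le m/2$ minority spins to the all-plus one, which has probability at most $1/2$. The cliques contribute the ratio
$$e^{L(\psi(m-2j)-\psi(m))}\le(\zeta/m)^j,$$
because $\psi$ is even and convex with $\psi(0)=0$. The random part contributes a ratio of at most 1. There are at most $2m^j$ such configurations, so their total probability is at most $\zeta^j$.

In the hub ensemble, this gives $P_G(\mathcal A^c)\le2\zeta^2$ for large $p$. We may take $\Gamma_\epsilon=4\kappa(1-5\epsilon)$.

In the leaf ensemble, a leaf that sees both signs contributes a ratio of at most $e^{-\gamma}$, where
$$\gamma=\log\frac{\cosh(\lambda m/2)}{\cosh(\lambda(m/2-2))}\sim2\lambda\tanh\epsilon.$$
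Fix a nonconstant hub configuration. Over the random graph, each leaf independently sees both signs with probability at least $1/2$. Indeed, if some twin pair disagrees, one of the two choices in that pair achieves this, whatever the other choices are. If no twin pair disagrees, every choice does. Therefore
$$\mathbb E\,P_G(\mathcal A^c)\le2\zeta\Big(\frac{1+e^{-\gamma}}2\Big)^\ell=2\zeta\,e^{-(1+o(1))\ell\gamma/2}.$$
We may take $\Gamma_\epsilon=2\kappa(1-\rho-5\epsilon)+(\rho+\epsilon)\epsilon^{-1}\tanh\epsilon$. □

**Proof (Theorem 4).** *Converse.* We apply Lemma 1. In the hub ensemble, changing the matching between twin pairs $\{u,u'\}$ and $\{v,v'\}$ changes the edge sum by $\pm(x_u-x_{u'})(x_v-x_{v'})$, which vanishes on $\mathcal A$. Here $W=4\binom{m/2}2\sim2\epsilon^2\lambda^{-2}$, so $W\to\infty$ and $s=o(W)$.

In the leaf ensemble, the choice between twins has no effect on $\mathcal A$. Here $W=\ell m\sim2(\rho+\epsilon)k$, so $W/2-s\sim\epsilon k$.

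In both cases the first term in Lemma 1 tends to zero. By Lemma 7, so does the second when $n\le e^{(\Gamma-\delta)N}$ and $\epsilon$ is small enough.

*Maximum likelihood.* Let $\hat G$ maximize the likelihood over the class, which has at most $p^{2k}$ members. A graph $G'$ has likelihood at least that of the true graph $G$ with probability at most $e^{-nH^2(P_G,P_{G'})/2}$, by Markov's inequality for the square root of the likelihood ratio.

The assumptions give $\lambda^{-2}=o(k)$ and $k=o(p^2)$, so $\lambda^{-2}$ and $k\log p$ are both $e^{o(N)}$. Fix $0<\epsilon<\min(\delta/5,1/4)$. If $n\ge e^{(\Gamma+\delta)N}$, a union bound shows that
$$H^2(P_{\hat G},P_G)\le e^{-(\Gamma+4\epsilon)N}\tag{9}$$
with probability tending to one, uniformly in $G$. Assume (9) from now on, and let $p$ be large. By Parts 1 and 2 of Lemma 6, $\hat G$ is correct on every pair with $2w_u+2w_v\le(\Gamma+\epsilon)N$.

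*Case (a).* Lemma 5 with $U=\emptyset$ gives $w_u\le(\kappa+o(1))N$ for every $u$. Hence $\hat G=G$.

*Case (b) with $\rho=0$.* Let $U$ consist of the $m=\lfloor6.1/\lambda\rfloor$ nodes with the largest $w_u$, and let $z=\min_{u\in U}w_u$. Every node of $U$ has degree at least $z/\lambda$, so $\sum_{v\notin U}m_v\ge mz/\lambda-m^2$. Since $6.1(\kappa-1)>1$, inequality (1) gives, for every $u$,
$$w_u\le\kappa N-(\kappa-1)\lambda^2\sum_{v\notin U}m_v+o(N)\le\kappa N-z+o(N).$$
Every $v\notin U$ has $w_v\le z$. So each pair not contained in $U$ has $2w_u+2w_v\le(2\kappa+o(1))N$, and is decided correctly. Therefore $\Delta(G,\hat G)\le\binom m2<19\lambda^{-2}\le s$.

*Case (b) with $\rho>0$.* From $\hat G$, compute
$$U=\{u:q_u(\hat G)\le e^{-(\Gamma+\epsilon)N}\},\qquad U'=\{v:\lambda\deg_{\hat G}v>\epsilon N\}.$$
Then $|U'|\le2/(\epsilon\lambda)$. Since $\Gamma\ge1$, Part 1 of Lemma 6 gives $U\subseteq U'$. Put $m=|U|$.

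Let $v\notin U'$, and apply Lemma 6 with $\hat G$ as the first graph. For every $u\notin U\cup\{v\}$, we have $q_{uv}(\hat G)\ge\frac12e^{-(\Gamma+3\epsilon)N}$. By (9) and Part 2, the graphs $G$ and $\hat G$ agree on $uv$. By (9) and Part 3, $v$ has the same degree in both. Hence the number $m_v$ of its neighbors in $U$ is the same in both, and is known to the algorithm.

Modify $\hat G$ by joining each $v\notin U'$ to all of $U$ if $m_v>m/2$, and to none of $U$ otherwise. The result has at most $\binom{|U'|}2+R=R+o(k)$ errors, where
$$R=\sum_{v\notin U}\min(m_v,m-m_v)$$
is computed in $G$. If $U$ is empty, then $R=0$ and we are done.

Otherwise, Part 4 of Lemma 6 gives $q_u(G)\le4e^{-(\Gamma+\epsilon)N}$ for every $u\in U$. By Part 1, $2w_u\ge(\Gamma+\epsilon)N-\log8$. Now average (1) over $u\in U$, which turns its third term into $\lambda^2\sum_{v\notin U}m_v^2/m$. For $0\le y\le1$,
$$y^2\le\kappa y-(\kappa-\tfrac12)\min(y,1-y).$$
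On $[0,\frac12]$ the right side equals $y/2$. On $[\frac12,1]$ the inequality follows from its endpoint values by convexity. Applying it with $y=m_v/m$ yields
$$(\Gamma+\epsilon)N\le2\kappa N-(2\kappa-1)\lambda^2R+o(N).$$
Since $\Gamma=2\kappa-(2\kappa-1)\rho$, we get
$$R\le\Big(\rho-\frac{\epsilon}{2\kappa-1}+o(1)\Big)k.$$
The number of errors is therefore less than $s$ for large $p$. □
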